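\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\DeclareMathOperator{\E}{\mathsf E}
\DeclareMathOperator{\cov}{\mathbf{cov}}
\DeclareMathOperator{\var}{\mathbf{var}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\I}{\mathrm I}
\newcommand{\const}{\mathrm{const}}
\newcommand{\prob}{\stackrel{\mathrm P}{\rightarrow}}
\newcommand{\convdistr}{\stackrel{\mathrm d}{\rightarrow}}
\numberwithin{equation}{section}

\begin{document}

\title[A short proof of asymptotic normality of the EW-TLS estimator]
{A short proof of asymptotic normality of the element-wise weighted
total least squares estimator}
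\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The errors-in-variables model $AX\approx B$ is studied with independent rows,
row-dependent error covariances and possibly some error-free columns.
Tsaregorodtsev showed that the element-wise weighted total least squares
estimator of $X$ is asymptotically normal with a nondegenerate limit. We give a
short proof of this theorem which includes the existence and consistency of the
estimator. The ratio of the objective function to an explicit nonrandom function
tends to one uniformly on the whole parameter set, and both the minimum point and
the Hessian of that function can be read off its formula. Two of the original
assumptions, among them a moment condition whose order grows with the dimension,
are not needed.
\end{abstract}

\maketitle

\section{Introduction}\label{s:1}

Consider a linear system $AX\approx B$ with more equations than unknowns, in which
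both $A$ and $B$ are measured with noise. For uncorrelated errors of a common
variance, the usual estimator of $X$ is that of total least squares (TLS)
\cite{huva}. Its large sample properties are established in \cite{gl},
\cite{kutsa}, \cite{shk}.

When the error covariance matrix changes from row to row, TLS is replaced by the
element-wise weighted TLS (EW-TLS) estimator. Kukush and Van Huffel \cite{kuhu}
proved its consistency, and Tsaregorodtsev \cite[Theorem~7]{tsa} proved its
asymptotic normality. The latter proof, the only one known to us, follows
\cite{kutsa}. It takes consistency from \cite[Theorem~2]{kuhu}, at the price of a
moment condition that depends on the dimension. It then computes the expected
second derivative of the objective function by matrix calculus, and controls a
Taylor remainder by the third derivative.

Our aim is to replace these three steps by one elementary lemma. The assumptions
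of \cite{tsa} make the sample second moment matrix of the data converge, and the
limit is positive definite even if some columns are error-free. Because of this,
the objective function $Q_m$ has a small \emph{relative} deviation from a
nonrandom function $Q_\infty$ on the entire parameter set, although this set is
not compact and the functions may be unbounded. Existence and consistency of the
estimator follow at once. The same identity that gives this estimate shows that
$Q_m''\to Q_\infty''$ locally, and the Hessian of $Q_\infty$ at the true value is
visible without differentiation. The only limit theorems we quote are Lyapunov's
central limit theorem and Slutsky's lemma.

Several ingredients are borrowed. The objective function goes back to \cite{spr}
and, in this model, to \cite[Theorem~1]{kuhu}. It is well known that noise only
adds a constant to the mean of such a function, see, e.g., \cite{pisc}. For equal
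covariance matrices, arguing through the second moment matrix is the method of
\cite{gl} and \cite{shk}, where the estimator is expressed by eigenvectors. The
mean value step is the standard one for extremum estimators
\cite[Section~3]{nemc}. The gradient formula, Lemma~\ref{l:clt} and the argument
for nondegeneracy come from \cite{kutsa}, \cite{tsa}. Whatever we use from these
works is proved below.

Section~\ref{s:2} contains the model, the comparison of $Q_m$ with $Q_\infty$, and
consistency. The main theorem is stated in Section~\ref{s:3}, and
Section~\ref{s:4} sums up. All proofs are collected in the Appendix.

Vectors are columns, $\I_p$ is the $p\times p$ identity matrix, and $\E$, $\var$,
$\cov$ denote expectation, variance and covariance matrix. Matrices carry the
inner product $\langle U,V\rangle=\tr(U^\top V)$ and its norm $\|\cdot\|$. For a
real function $f$ of a matrix, $f'$ is the gradient and $f''$ is the Hessian,
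regarded as a linear operator. For symmetric matrices, $U\le V$ (respectively,
$U<V$) means that $V-U$ is positive semidefinite (respectively, definite). We
write $\prob$ and $\convdistr$ for convergence in probability and in distribution
as $m\to\infty$, and $o_p(1)$ for a term that tends to zero in probability.

\section{Observation model and consistency}\label{s:2}

\subsection{The EW-TLS problem}
The observed matrices $A\in\R^{m\times n}$ and $B\in\R^{m\times d}$ satisfy
\[
A=A_0+\tilde A,\qquad B=A_0X_0+\tilde B,
\]
where $A_0$ and $X_0\in\R^{n\times d}$ are nonrandom and unknown. Let
$c_i^\top$, $\tilde c_i^\top$ and $a_{0i}^\top$ be the $i$th rows of $[A,B]$,
$[\tilde A,\tilde B]$ and $A_0$. Then
\begin{equation}\label{eq:model}
c_i=N^\top a_{0i}+\tilde c_i,\qquad N:=[\I_n,X_0].
\end{equation}
For $X\in\R^{n\times d}$ put
\[
Z=Z(X)=\begin{bmatrix}X\\-\I_d\end{bmatrix},\qquad Z_0=Z(X_0),
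\qquad\text{so that}\quad NZ=X-X_0.
\]
Fix a set $J\subset\{1,\dots,n+d\}$, which lists the noisy columns. The subscript
$J$ on a vector or a matrix selects the rows with indices in $J$.

To ease comparison, the conditions keep the labels they have in \cite{tsa}. This
accounts for the gaps in their numbering.
\begin{enumerate}
\item[(i).] The vectors $\tilde c_i=(\tilde c_{ij})_{j=1}^{n+d}$, $i\ge1$, are
independent, centered and square integrable.
\item[(ii).] $\tilde c_{ij}=0$ a.s.\ for $j\notin J$, and
$\cov((\tilde c_i)_J)=\sigma^2\Sigma_i$, where the $\Sigma_i$ are known and
$\sigma^2>0$ is unknown.
\item[(iii).] $\Sigma_i\ge\varkappa^2\I_{|J|}$ for some $\varkappa>0$ and all $i$.
\item[(iv).] $X_0$ belongs to the open set $\D:=\{X:\rank Z_J=d\}$.
\end{enumerate}

The EW-TLS problem is to minimize
\begin{equation}\label{eq:problem}
\sum_{i=1}^m\|\Sigma_i^{-1/2}(\Delta c_i)_J\|^2
\end{equation}
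over $X\in\D$ and corrections $\Delta c_i\in\R^{n+d}$ that vanish outside $J$ and
satisfy $Z^\top(c_i-\Delta c_i)=0$, $i=1,\dots,m$.

\begin{dfn}
An EW-TLS estimator $\hat X$ is any Borel function of $[A,B]$ that equals the
$X$-component of a solution to this problem when there is one, and equals
$\infty$ when there is none.
\end{dfn}

\subsection{The objective function}
Let $S_i$ be the square matrix of size $n+d$ with $\Sigma_i$ in the positions
$J\times J$ and zeros elsewhere. Thus $\cov(\tilde c_i)=\sigma^2S_i$. For
$X\in\D$ define
\begin{gather}
R_i(X)=Z^\top S_iZ=Z_J^\top\Sigma_iZ_J>0,\qquad
\Pi_i(X)=ZR_i(X)^{-1}Z^\top, \label{eq:Pi}\\
Q_m(X)=\frac1m\sum_{i=1}^m c_i^\top\Pi_i(X)c_i. \notag
\end{gather}

\begin{lem}\label{l:obj}
Assume {\rm(i)--(iv)}. For fixed $X\in\D$, the minimum of \eqref{eq:problem} over
the corrections is attained and equals $mQ_m(X)$. Hence $\hat X$ is finite exactly
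when $Q_m$ attains its infimum over $\D$, and in that case $\hat X$ minimizes
$Q_m$.
\end{lem}

\subsection{The limit function and consistency of the estimator}
We add three conditions.
\begin{enumerate}
\item[(viii).] $\sup_{i\ge1,\,j\in J}\E|\tilde c_{ij}|^{4+2\delta}<\infty$ for
some $\delta>0$.
\item[(x).] $m^{-1}A_0^\top A_0\to V_A>0$ as $m\to\infty$.
\item[(xi).] $\Sigma_i\to\Sigma_\infty$ as $i\to\infty$.
\end{enumerate}
By (iii), $\Sigma_\infty\ge\varkappa^2\I_{|J|}$, so $S_i$, $R_i$ and $\Pi_i$ are
defined for $i=\infty$ as well. Put
\[
M=N^\top V_AN+\sigma^2S_\infty,\qquad Q_\infty(X)=\tr[\Pi_\infty(X)M].
\]
With $H=X-X_0$ we have $Z^\top MZ=H^\top V_AH+\sigma^2R_\infty(X)$, and therefore
\begin{equation}\label{eq:Qinf}
Q_\infty(X)=\sigma^2d+\langle H,\,V_AHR_\infty(X)^{-1}\rangle .
\end{equation}
Write $R_*=R_\infty(X_0)$. The last term in \eqref{eq:Qinf} equals
$\langle H,V_AHR_*^{-1}\rangle+o(\|H\|^2)$ as $H\to0$, and the operator
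$H\mapsto V_AHR_*^{-1}$ is self-adjoint. So the Hessian $T:=Q_\infty''(X_0)$ is
the invertible operator
\begin{equation}\label{eq:T}
TH=2V_AHR_*^{-1}.
\end{equation}

The next lemma is the core of the proof.

\begin{lem}\label{l:comp}
Assume {\rm(i)--(iv), (viii), (x)} and {\rm(xi)}. Then
\begin{enumerate}
\item[(a)] $\eta_m:=\sup_{X\in\D}|Q_m(X)/Q_\infty(X)-1|\prob0$;
\item[(b)] $\sup_{X\in K}\|Q_m''(X)-Q_\infty''(X)\|\prob0$ for every compact
$K\subset\D$.
\end{enumerate}
\end{lem}

\begin{thm}\label{th:cons}
Under the conditions of Lemma~\ref{l:comp}, $\mathsf P(\hat X\ne\infty)\to1$ and
$\hat X\prob X_0$.
\end{thm}

\section{Asymptotic normality}\label{s:3}

The last two conditions concern higher moments of the errors. Indices in them may
repeat.
\begin{enumerate}
\item[(xii).] $\E\tilde c_{ip}\tilde c_{iq}\tilde c_{ir}=0$ for all $i\ge1$ and
$p,q,r\in J$.
\item[(xiii).] For all $p,q,r,s\in J$, the averages
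$m^{-1}\sum_{i=1}^m\E\tilde c_{ip}\tilde c_{iq}\tilde c_{ir}\tilde c_{is}$ have a
finite limit.
\end{enumerate}
The limit law is described through the pairs of matrices
\[
W_i=(W_{i1},W_{i2})
=\bigl(a_{0i}\tilde c_i^\top,\ \tilde c_i\tilde c_i^\top-\sigma^2S_i\bigr).
\]

\begin{lem}\label{l:clt}
Assume {\rm(i), (ii), (viii)} and {\rm(x)--(xiii)}. Then
\[
\frac1{\sqrt m}\sum_{i=1}^mW_i\convdistr(\Gamma_1,\Gamma_2),
\]
where $\Gamma_1$ and $\Gamma_2$ are independent centered Gaussian matrices, and
\begin{equation}\label{eq:var1}
\var\langle G,\Gamma_1\rangle=\sigma^2\tr(V_AGS_\infty G^\top),
\qquad G\in\R^{n\times(n+d)}.
\end{equation}
\end{lem}

We can now state the main result. Let $P_a=[\I_n,0]\in\R^{n\times(n+d)}$.

\begin{thm}\label{th:main}
Assume {\rm(i)--(iv), (viii)} and {\rm(x)--(xiii)}. Then
\begin{gather}
\sqrt m\,(\hat X-X_0)\convdistr X_\infty:=V_A^{-1}\Gamma(X_0), \label{eq:main}\\
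\Gamma(X_0):=\Gamma_1Z_0+P_a\Gamma_2Z_0
-P_aS_\infty Z_0(Z_0^\top S_\infty Z_0)^{-1}Z_0^\top\Gamma_2Z_0. \label{eq:Gamma}
\end{gather}
Furthermore, for every nonzero $U\in\R^{n\times d}$,
\begin{equation}\label{eq:nondeg}
\var\langle U,X_\infty\rangle\ge\sigma^2\tr(V_A^{-1}UR_*U^\top)>0.
\end{equation}
In particular, $\cov(X_\infty u)$ is nonsingular for every nonzero $u\in\R^d$.
\end{thm}

\begin{rem}
Theorem~\ref{th:main} contains Theorem~7 of \cite{tsa}, where $P_aS_\infty$ is
written as $[S_a^\infty,S_{ab}^\infty]$. That theorem has two more hypotheses.
Its condition (v) asks for bounded error moments of order $2r$, where $r\ge2$ and
$r>d\bigl(|J|-\frac{d+1}2\bigr)$. For $n=3$, $d=2$ and no error-free columns,
this order exceeds $14$, while any order above $4$ suffices here. Its condition
(ix), namely $m^{-1-\delta/2}\sum_{i=1}^m\|a_{0i}\|^{2+\delta}\to0$, turns out to
follow from (x), see \eqref{eq:lyap}.
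\end{rem}

\section{Conclusion}\label{s:4}

We derived the existence, consistency and asymptotic normality of the EW-TLS
estimator from a comparison of its objective function with the explicit function
\eqref{eq:Qinf}. No outside consistency theorem is used, only one derivative of
the objective function is computed, and its third derivative does not appear. The
comparison relies on (x) and (xi), which the normality theorem of \cite{tsa}
assumes in any case. The consistency theorem of \cite{kuhu} holds without (xi)
and under a weaker condition than (x), so Theorem~\ref{th:cons} does not
supersede it.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\theHequation}{A.\arabic{equation}}

Put $h_i=1+\|a_{0i}\|^2$. Under (x) the averages $m^{-1}\sum_{i=1}^mh_i$
converge, and under (viii) we have $\E\|c_i\|^2\le\const\cdot h_i$. Hence for
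every nonrandom sequence $0\le\varepsilon_i\to0$,
\begin{equation}\label{eq:ces}
\frac1m\sum_{i=1}^m\varepsilon_ih_i\to0,\qquad
\frac1m\sum_{i=1}^m\varepsilon_i\|c_i\|^2\prob0.
\end{equation}
The first relation is obtained by splitting off finitely many terms. The second
follows from it by Markov's inequality.

\subsection*{Proof of Lemma \ref{l:obj}}
Put $v_i=\Sigma_i^{-1/2}(\Delta c_i)_J$ and $F_i=\Sigma_i^{1/2}Z_J$. The $i$th
constraint reads $F_i^\top v_i=Z^\top c_i$, and $F_i^\top F_i=R_i(X)$. The
solution $v_i=F_iR_i(X)^{-1}Z^\top c_i$ is orthogonal to $\ker F_i^\top$, so it is
the shortest one. Its squared norm is $c_i^\top\Pi_i(X)c_i$. \qed

\subsection*{Proof of Lemma \ref{l:comp}}
Let $M_m=m^{-1}\sum_{i=1}^mc_ic_i^\top$. By \eqref{eq:model}, (x) and (xi),
$\E M_m\to M$. The summands are independent, and by (viii) their entries have
variances at most $\const\cdot h_i$. So the entries of $M_m$ have variances
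$O(1/m)$, and $M_m\prob M$.

The matrix $M$ is positive definite. Indeed, if $v^\top Mv=0$, then $Nv=0$ and
$v^\top S_\infty v=0$. The first equality means that $v=Z_0u$ for some
$u\in\R^d$. The second then reads $u^\top R_*u=0$, whence $u=0$.

Both claims come from the identity
\begin{equation}\label{eq:key}
Q_m-Q_\infty=\tr[\Pi_\infty(M_m-M)]
+\frac1m\sum_{i=1}^mc_i^\top(\Pi_i-\Pi_\infty)c_i .
\end{equation}

(a) Let $\varepsilon_i=\varkappa^{-2}\|\Sigma_i-\Sigma_\infty\|$, which tends to
zero. By (iii), $\Sigma_i\le(1+\varepsilon_i)\Sigma_\infty$ and
$\Sigma_\infty\le(1+\varepsilon_i)\Sigma_i$. Inversion reverses the order of
positive definite matrices, so \eqref{eq:Pi} gives
\[
(1+\varepsilon_i)^{-1}\Pi_\infty\le\Pi_i\le(1+\varepsilon_i)\Pi_\infty
\quad\text{everywhere on }\D.
\]
Thus $|c_i^\top(\Pi_i-\Pi_\infty)c_i|\le\varepsilon_ic_i^\top\Pi_\infty c_i
\le\varepsilon_i\|c_i\|^2\|\Pi_\infty\|$. Since $\Pi_\infty\ge0$, we also have
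$\|\Pi_\infty\|\le\tr\Pi_\infty\le Q_\infty/\lambda_{\min}(M)$. Now
\eqref{eq:key} and \eqref{eq:ces} yield
\[
\eta_m\le\frac1{\lambda_{\min}(M)}
\Bigl(\|M_m-M\|+\frac1m\sum_{i=1}^m\varepsilon_i\|c_i\|^2\Bigr)\prob0.
\]

(b) Let $\partial$ be any second order partial derivative in the entries of $X$.
The map $(\Sigma,X)\mapsto Z(Z_J^\top\Sigma Z_J)^{-1}Z^\top$ is smooth on
$\{\Sigma>0\}\times\D$. Its derivatives are therefore uniformly continuous on the
compact set $\{\Sigma_i:1\le i\le\infty\}\times K$, and
$\beta_i:=\sup_K\|\partial\Pi_i-\partial\Pi_\infty\|\to0$. Applying $\partial$ to
\eqref{eq:key} and using \eqref{eq:ces}, we get
\[
\sup_K|\partial Q_m-\partial Q_\infty|
\le\|M_m-M\|\sup_K\|\partial\Pi_\infty\|
+\frac1m\sum_{i=1}^m\beta_i\|c_i\|^2\prob0,
\]
which proves (b). \qed

\subsection*{Proof of Theorem \ref{th:cons}}
Take any $\rho>0$ for which the ball $K=\{X:\|X-X_0\|\le\rho\}$ lies in $\D$.
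Since $\lambda_{\max}(R_\infty(X))\le\|S_\infty\|(\|Z_0\|+\|X-X_0\|)^2$, formula
\eqref{eq:Qinf} shows that all $X\in\D$ with $\|X-X_0\|\ge\rho$ satisfy
\[
Q_\infty(X)\ge\sigma^2d+\gamma,\qquad
\gamma:=\frac{\lambda_{\min}(V_A)\,\rho^2}{\|S_\infty\|(\|Z_0\|+\rho)^2}>0.
\]
By Lemma~\ref{l:comp}(a), the event $\eta_m<\gamma/(2\sigma^2d+\gamma)$ has
probability tending to one. On this event, for all such $X$,
\[
Q_m(X)\ge(1-\eta_m)(\sigma^2d+\gamma)>(1+\eta_m)\sigma^2d\ge Q_m(X_0).
\]
So the minimum of the continuous function $Q_m$ over $K$ is its minimum over
$\D$, and every minimum point is interior to $K$. By Lemma~\ref{l:obj}, $\hat X$
is then finite and $\|\hat X-X_0\|<\rho$. \qed

\subsection*{Proof of Lemma \ref{l:clt}}
We use Lyapunov's theorem in the following form. Let $\xi_i$ be independent
centered random vectors such that $m^{-1}\sum_{i=1}^m\cov(\xi_i)$ tends to a
possibly singular matrix $\Lambda$, and
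$m^{-1-\delta/2}\sum_{i=1}^m\E\|\xi_i\|^{2+\delta}\to0$. Then
$m^{-1/2}\sum_{i=1}^m\xi_i$ converges in distribution to a centered Gaussian
vector with covariance matrix $\Lambda$.

The $W_i$ are independent and centered, and (viii) gives
$\E\|W_i\|^{2+\delta}\le\const\cdot h_i^{1+\delta/2}$. As the averages of the
$h_i$ converge, $h_i/i\to0$. Lyapunov's condition now follows from
\eqref{eq:ces}:
\begin{equation}\label{eq:lyap}
\frac1{m^{1+\delta/2}}\sum_{i=1}^mh_i^{1+\delta/2}
\le\frac1m\sum_{i=1}^m\Bigl(\frac{h_i}i\Bigr)^{\delta/2}h_i\to0.
\end{equation}

It remains to examine the averaged covariances. For $W_{i1}$, conditions (x),
(xi) and \eqref{eq:ces} give
\[
\frac1m\sum_{i=1}^m\var\langle G,W_{i1}\rangle
=\frac{\sigma^2}m\sum_{i=1}^ma_{0i}^\top GS_iG^\top a_{0i}
\to\sigma^2\tr(V_AGS_\infty G^\top).
\]
The entries $(p,q)$ and $(r,s)$ of $W_{i2}$ have covariance
$\E\tilde c_{ip}\tilde c_{iq}\tilde c_{ir}\tilde c_{is}
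-\sigma^4(S_i)_{pq}(S_i)_{rs}$, whose averages converge by (xiii) and (xi).
Finally, $W_{i1}$ and $W_{i2}$ are uncorrelated by (xii). Hence the limit
$(\Gamma_1,\Gamma_2)$ exists, and its components are jointly Gaussian and
uncorrelated, thus independent. \qed

\subsection*{Proof of Theorem \ref{th:main}}
We first find the gradient at $X_0$. With $y=R_i(X)^{-1}Z^\top c_i$, the product
rule gives
\[
\mathrm d\,(c_i^\top\Pi_ic_i)=2(c_i-S_iZy)^\top(\mathrm dZ)\,y,
\qquad \mathrm dZ=P_a^\top\,\mathrm dX.
\]
So the gradient of $c_i^\top\Pi_ic_i$ at $X_0$ is
$2L_ic_ic_i^\top Z_0R_i(X_0)^{-1}$, where
\[
L_i:=P_a\bigl(\I_{n+d}-S_i\Pi_i(X_0)\bigr),\qquad 1\le i\le\infty.
\]
From $NZ_0=0$ we get $c_i^\top Z_0=\tilde c_i^\top Z_0$ and
$L_ic_i=a_{0i}+L_i\tilde c_i$. Also $L_iS_iZ_0=0$, because
$\Pi_i(X_0)S_iZ_0=Z_0$. Consequently
\[
Q_m'(X_0)=\frac1m\sum_{i=1}^m\ell_i(W_i),\qquad
\ell_i(w_1,w_2):=2(w_1+L_iw_2)Z_0R_i(X_0)^{-1}.
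\]
The nonrandom linear maps $\ell_i$ converge to $\ell_\infty$. The $W_i$ are
independent and centered, with $\E\|W_i\|^2\le\const\cdot h_i$, so by
\eqref{eq:ces}
\[
\E\Bigl\|\frac1{\sqrt m}\sum_{i=1}^m(\ell_i-\ell_\infty)(W_i)\Bigr\|^2
\le\frac{\const}m\sum_{i=1}^m\|\ell_i-\ell_\infty\|^2h_i\to0.
\]
Formula \eqref{eq:Gamma} says that $\Gamma(X_0)=(\Gamma_1+L_\infty\Gamma_2)Z_0$.
Thus Lemma~\ref{l:clt} and \eqref{eq:T} give
\begin{equation}\label{eq:score}
\sqrt m\,Q_m'(X_0)\convdistr\ell_\infty(\Gamma_1,\Gamma_2)
=2\Gamma(X_0)R_*^{-1}=TX_\infty .
\end{equation}

Next, fix a closed ball $K\subset\D$ centered at $X_0$. By
Theorem~\ref{th:cons}, with probability tending to one $\hat X$ is a minimum
point of $Q_m$ interior to $K$, and then
\[
0=Q_m'(\hat X)=Q_m'(X_0)+T_m(\hat X-X_0),\qquad
T_m:=\int_0^1Q_m''\bigl(X_0+t(\hat X-X_0)\bigr)\,\mathrm dt.
\]
Lemma~\ref{l:comp}(b), the continuity of $Q_\infty''$ and $\hat X\prob X_0$ imply
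$T_m\prob T$. Hence $T_m$ is invertible with probability tending to one, and by
\eqref{eq:score} and Slutsky's lemma
\[
\sqrt m\,(\hat X-X_0)=-T_m^{-1}\bigl(\sqrt m\,Q_m'(X_0)\bigr)\convdistr-X_\infty .
\]
The centered Gaussian matrix $X_\infty$ has the same law as $-X_\infty$, which
proves \eqref{eq:main}.

Finally, $X_\infty$ is the sum of the independent matrices $V_A^{-1}\Gamma_1Z_0$
and $V_A^{-1}L_\infty\Gamma_2Z_0$. Dropping the second one and using
\eqref{eq:var1}, we obtain
\[
\var\langle U,X_\infty\rangle\ge\var\langle V_A^{-1}UZ_0^\top,\Gamma_1\rangle
=\sigma^2\tr(V_A^{-1}UR_*U^\top).
\]
This is positive for $U\ne0$, since $V_A>0$ and $R_*>0$, and \eqref{eq:nondeg}
follows. The choice $U=vu^\top$ gives $v^\top\cov(X_\infty u)\,v>0$ for all
nonzero $v\in\R^n$ and $u\in\R^d$. \qed

\end{document}
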